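# The Sketch Size Needed to Bootstrap a Hadamard-Sketched Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entrywise error of a sketched matrix product can be estimated from the sketch alone with the multiplier bootstrap of Lopes, Wang, and Mahoney. For the subsampled randomized Hadamard transform (SRHT), their guarantee decays like $t^{-1/8}$ in the sketch size $t$, grows with the number of rows $n$, and assumes that $t$ is polynomial in the number of columns $d$. We determine how far it can be improved. The bootstrap bound attains its nominal coverage on all inputs *if and only if* $t/\log^5 d\to\infty$. The lower bound comes from a balanced one-hot matrix with orthonormal columns, on which the coverage can tend to zero. In the other direction, we approximate the law of the error matrix over rectangles at the rate $\log^{5/2}(dt)/\sqrt t$, with no dependence on $n$ and no condition on the inputs. This rate is optimal, including the logarithm. The main tool is a self-normalized Hanson–Wright inequality.

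**Keywords:** matrix sketching, randomized Hadamard transform, bootstrap methods, lower bounds

## 1. Introduction

A randomized matrix computation is more useful when it reports its own accuracy. Lopes, Wang, and Mahoney (2019), abbreviated LWM below, showed that the bootstrap can supply such a report for matrix multiplication. Their method is inexpensive because it runs on a small sketch. This paper asks how small that sketch can be for the SRHT, the one sketching matrix in their analysis whose rows are dependent.

### 1.1 Matrix multiplication with the SRHT

Let $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$, with $n$ a power of two. Let $D$ be a diagonal matrix of independent random signs. Draw Walsh–Hadamard vectors $\chi_{l_1},\chi_{l_2},\dots\in\{\pm1\}^n$ uniformly with replacement, and put $s_k=D\chi_{l_k}$. The SRHT matrix $S$ has rows $s_1/\sqrt t,\dots,s_t/\sqrt t$. The rescaled error matrix is
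$$W_t:=\sqrt t\,(A^TS^TSB-A^TB)=\frac1{\sqrt t}\sum_{k=1}^tX_k,\qquad X_k:=A^T(s_ks_k^T-I)B .$$
The error of interest is $\varepsilon_t=\|W_t\|_\infty/\sqrt t$, where $\|\cdot\|_\infty$ is the largest absolute entry.

### 1.2 Problem formulation

Algorithm 1 of LWM takes the first $t_0\le t$ rows and independent standard normal multipliers $\xi_k$, and forms
$$W^\star_{t_0}:=\frac1{\sqrt{t_0}}\sum_{k=1}^{t_0}\xi_k(X_k-\bar X),\qquad \bar X:=\frac1{t_0}\sum_{k=1}^{t_0}X_k .$$
Let $\hat c$ be the exact $(1-\alpha)$-quantile of $\|W^\star_{t_0}\|_\infty$ given $S$. The extrapolated error bound is $\hat q_{1-\alpha}(t)=\hat c/\sqrt t$, and its *coverage* is $\mathbb P(\varepsilon_t\le\hat q_{1-\alpha}(t))$.

For columns of unit length, Theorem 2 of LWM gives a Lévy–Prohorov approximation of order
$$\frac{\log^{3/4}(n)\sqrt{\log d}}{t^{1/8}},$$
assuming that $t$ and $d$ are polynomially related. We seek the weakest relation among $t$, $d$, and $n$ under which the coverage is correct for every input.

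### 1.3 Contributions

The answer is $t\gg\log^5d$, with no condition on $n$. This exceeds the threshold $t\gg\log^3d$ for Gaussian approximation of bounded standardized summands by two logarithms. The extra cost comes from the signs that all rows of the SRHT share.

For the lower bound, we construct a fixed matrix on which the signs create a few highly skewed entries, and on which those entries determine the maximum.

For the upper bound, the difficulty is that the variance of an entry, given $D$, can be zero or arbitrarily small with constant probability. We show that the entry is then small as well. More precisely, every Rademacher quadratic form has exponential tails after division by its own conditional standard deviation.

### 1.4 Related work

High-dimensional central limit theorems have advanced considerably since LWM. Lopes and Masini (2026) obtained nearly $t^{-1/2}$ Gaussian and bootstrap approximations for arbitrary correlation matrices. For $p$ standardized coordinates bounded by $b$, Chernozhukov et al. (2026) and He and Cheng (2026) proved the optimal Gaussian approximation rate $b\log^{3/2}(p)/\sqrt t$, which we use. These results need each summand to be controlled relative to its standard deviation. For the SRHT, that control must hold conditionally on $D$. We show that it holds with $b\lesssim\log(dt)$ for all inputs, and that this order is attained.

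Several ingredients of the proofs have precedents. The use of skewness and Cramér's expansion to obstruct Gaussian approximation of maxima appears in Koike (2021). Vectors supported on subgroups are familiar hard inputs for the Hadamard transform (Tropp, 2011; Smola, 2026). Gaussian comparisons of the type in Lemma 13 appear in Lopes and Masini (2026) and in arXiv:2612.24214. We include a short proof of the version needed here, following the normal-cone method of Nazarov (2003) and Fang et al. (2023). The reweighting in Appendix B.2 adapts ideas of Lewis (1978) and Cohen et al. (2015).

**Outline.** Section 2 fixes notation, Section 3 gives the construction, and Section 4 states the results. Section 5 lists open questions. The appendices contain all proofs.

## 2. Preliminaries

**Notation and terminology.** The letters $c$ and $C$ denote positive absolute constants whose values may vary. We write $\bar\Phi$ for the standard normal upper tail, and $\mathbb P_D,\mathbb E_D$ for conditioning on $D$. A vector is *2-sparse* if it has at most two nonzero entries.

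**The Hadamard structure.** Index the $n$ coordinates by $\mathbb G=\mathbb F_2^{\log_2n}$, so that $\chi_l(i)=(-1)^{l\cdot i}$, and write $D=\mathrm{diag}(\omega)$. Given $D$, the matrices $X_k$ are i.i.d. with mean zero. We denote the conditional covariance matrix of their $dd'$ entries by $\Sigma$.

For an $n\times n$ matrix $M$, define
$$f_M(x):=x^TMx-\operatorname{tr}M,\qquad \sigma_M(\omega)^2:=\frac1n\sum_{l\in\mathbb G}f_M(D\chi_l)^2 .$$
Every linear functional of $X_k$ has the form $f_M(s_k)$, and its conditional variance is $\sigma_M(\omega)^2$. For $h\ne0$, let
$$Q_h:=\sum_{\{i,j\}:\,i+j=h}w_{ij}\,\omega_i\omega_j,\qquad w_{ij}:=M_{ij}+M_{ji}.$$
Since $f_M(D\chi_l)=\sum_h\chi_l(h)Q_h$, Parseval's identity gives
$$f_M(\omega)=\sum_{h\neq0}Q_h,\qquad \sigma_M(\omega)^2=\sum_{h\ne0}Q_h^2. \tag{1}$$

## 3. Construction

### 3.1 Intuition for the lower bound

Put $L=\log d$. Let $a$ be the normalized indicator of an affine subspace of $\mathbb G$ with $K$ points. Given $D$, the variable $\langle s_k,a\rangle$ is, up to sign, a random entry of the Hadamard transform of $K$ signs.

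Among $d$ such columns with disjoint supports, polynomially many have a transform with a peak of squared height about $L$. This peak adds about $L^2/K$ to the variance of $\langle s_k,a\rangle^2$, and about $L^3/K$ to its third moment.

Now take $K$ to be a small multiple of $L^2$. The peaked columns then have the largest variances, so they determine the maximum. They also have skewness of order $L$. At $\sqrt L$ standard deviations, this skewness changes the logarithm of a tail probability by about $L^{5/2}/\sqrt t$, an effect that Gaussian multipliers do not reproduce.

### 3.2 A one-hot matrix

Let $\eta=10^{-4}$, let $d$ be large, and let $K$ be the power of two in $[\eta L^2,2\eta L^2)$. Let $r$ be the least integer with $K^r\ge d$. Identify $\mathbb G$ with $\mathbb F_K\times\mathbb F_{K^r}$ as a vector space over $\mathbb F_2$, so that $n\le dL^4$.

Choose $\theta\in\mathbb F_{K^r}\setminus\mathbb F_K$ and distinct $y_1,\dots,y_d\in\mathbb F_{K^r}$. Define
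$$V_j:=\{(x,(x+\theta)y_j):x\in\mathbb F_K\},\qquad a_j:=K^{-1/2}\mathbf 1_{V_j},\qquad A_d:=[a_1,\dots,a_d].$$
The sets $V_j$ are disjoint because $x+\theta\ne0$. Thus $A_d^TA_d=I$, and each row of $A_d$ has at most one nonzero entry. Each $V_j$ is a translate of the line $U_j=\mathbb F_K\cdot(1,y_j)$, and distinct lines meet only at zero.

## 4. Main results

**Distance over rectangles.** For two laws on $\mathbb R^{d\times d'}$, let $\rho$ be the largest difference between their probabilities of a product of intervals. This distance is unaffected by rescaling the columns of $A$ and $B$. It dominates the Kolmogorov and Lévy distances between the laws of the $\ell_\infty$-norms. It does not dominate the Lévy–Prohorov distance, but the passage to quantiles in LWM uses only the Lévy distance.

### 4.1 Statements of results

Throughout, $\alpha\in(0,1)$ is fixed.

**Theorem 1.** *Let $A=B=A_d$ and $d\to\infty$. Suppose that $t_0\le t$, that $t_0/\log^4d\to\infty$, and that $t/\log^5d\to\gamma\in[0,\infty)$. Then*
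$$\limsup\ \mathbb P\big(\varepsilon_t\le\hat q_{1-\alpha}(t)\big)\ \le\ (1-\alpha)^{\cosh(c/\sqrt\gamma)}\ <\ 1-\alpha,$$
*where the middle expression is $0$ when $\gamma=0$.*

**Theorem 2.** *Let $n$, $A$, $B$, and $t_0\le t$ be arbitrary, and put $\delta=\log^{5/2}(edd't_0)/\sqrt{t_0}$. With probability at least $1-3/t_0$,*
$$\rho\big(\mathcal L(W_t|D),\,\mathcal L(W_{t_0}^\star|S)\big)\le C\delta .$$
*Moreover,*
$$\Big|\mathbb P\big(\varepsilon_t\le\hat q_{1-\alpha}(t)\big)-(1-\alpha)-\alpha\,\mathbb P(\Sigma=0)\Big|\le C\delta .$$

On the event $\Sigma=0$, the sketched product is exact. Together, the two theorems identify the threshold.

**Corollary 3.** *Let $t_0=t\to\infty$, and let $d=d'\ge2$ depend on $t$. Then*
$$\liminf_{t\to\infty}\ \inf_{n,A,B}\ \mathbb P\big(\varepsilon_t\le\hat q_{1-\alpha}(t)\big)\ge1-\alpha\quad\Longleftrightarrow\quad \frac{t}{\log^5d}\to\infty .$$
*If $t/\log^5d\to0$, then the infimum tends to zero.*

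The rate in Theorem 2 remains optimal above the threshold, including at the polynomial sketch sizes considered by LWM.

**Proposition 4.** *For all large $d$, there is a matrix $A=B$ with $d$ orthonormal columns such that, whenever $\log^5d\le t\le d$,*
$$\mathbb E\,\rho\big(\mathcal L(W_t|D),\,\mathcal L(W_t^\star|S)\big)\ge\frac{c\log^{5/2}d}{\sqrt t}.$$

**Remarks.** Theorem 1 is asymptotic, and its constants have not been tuned. It concerns coverage, and does not assert that $\hat q_{1-\alpha}(t)$ is wrong by a constant factor. Its proof also applies when $\hat c$ is computed from the true covariance $\Sigma$, so knowing $\Sigma$ would not repair the method.

In Theorem 2, the final sketch must reuse the signs of the initial one. To see this, take $n=4$ and $A=B=\frac12(1,1,1,1)^T$. If the product of the signs is $-1$, then every $X_k$ vanishes and $\hat c=0$. Otherwise, $X_k$ equals $3$ or $-1$, with probabilities $1/4$ and $3/4$. If the signs are redrawn, the limiting coverage is therefore at most $3/4$, whatever the nominal level.

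**The self-normalized inequality.** The same example shows that conditional variances cannot be bounded below. The next result takes the place of such a bound.

**Theorem 5.** *Let $\mathcal M$ be a linear space of $n\times n$ matrices, of dimension at most two. For every $u>0$,*
$$\mathbb P\Big(|f_M(\omega)|>u\,\sigma_M(\omega)\ \text{ for some }M\in\mathcal M\Big)\le Ce^{-cu}.$$

The usual Hanson–Wright inequality gives this tail with the deterministic quantity $\|M\|_F$ in place of $\sigma_M(\omega)$.

## 5. Conclusions and extensions

For the SRHT, the multiplier bootstrap is valid on all inputs exactly when $t\gg\log^5d$, and the number of rows plays no role.

**Extensions.** Three questions remain open.

- The non-parametric bootstrap reproduces third moments, so Theorem 1 does not apply to it. Its threshold may be lower.
- When $t$ is very large, an initial size $t_0$ below $\log^5d$ may suffice.
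- Proposition 4 uses a one-sided rectangle. Above the threshold, the $\ell_\infty$-norm alone may admit a smaller logarithmic factor.

# Appendices

**Outline of appendices.** Appendix A deduces Theorem 2 from Theorem 5, which is proved in Appendix B. Appendices C and D prove the lower bounds. Appendix E contains Lemmas 10–15, including the results quoted from the literature.

**Conventions used in proofs.** In Appendices C and D, $d$ is sufficiently large. Conditional estimates there are uniform over the signs that satisfy Lemma 9.

## Appendix A. Gaussian and bootstrap approximations

Put $p=dd'$ and $L_0=\log(ept_0)$. We may assume $\delta\le1$. Regard $X_k$ as a vector in $\mathbb R^p$, and define
$$\kappa_k:=\sup\{|\langle v,X_k\rangle|:\ v\text{ is 2-sparse},\ v^T\Sigma v\le1\}.$$
The vector $s_1$ is uniform on $\{\pm1\}^n$, and $\sigma_M(s_1)=\sigma_M(\omega)$ for every $M$. Theorem 5 and a union bound over pairs of coordinates therefore give $\mathbb Ee^{c\kappa_1}\le Cp^2$.

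Call $D$ *good* if $\mathbb E_De^{c\kappa_1}\le Cp^2t_0$. By Markov's inequality, $D$ is good with probability at least $1-1/t_0$. Let $b_m=C_0\log(epm)$, with $C_0$ a large absolute constant. For good $D$,
$$\mathbb P_D(\kappa_1>b_m)\le\mathbb E_D\big[\kappa_1^2\,1\{\kappa_1>b_m\}\big]\le m^{-2}\qquad\text{for all }m\ge t_0. \tag{2}$$

**Proposition 6 (Gaussian approximation).** *If $D$ is good, then $\rho(\mathcal L(W_t|D),N(0,\Sigma))\le C\delta$.*

*Proof.* Discard the coordinates of zero variance and standardize the others. The standardized coordinates of $X_1$ are bounded by $\kappa_1$. Lemma 10 with $b=b_t$, together with (2), gives the bound $C\log^{5/2}(ept)/\sqrt t$. This is at most $C\delta$, because $\log(ept)\le L_0(1+\log(t/t_0))$. ∎

**Proposition 7 (Bootstrap approximation).** *If $D$ is good, then $\rho(N(0,\Sigma),\mathcal L(W^\star_{t_0}|S))\le C\delta$ with conditional probability at least $1-2/t_0$.*

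*Proof.* The bootstrap law is $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance of $X_1,\dots,X_{t_0}$.

For each pair of coordinates of $X_1$, choose an orthonormal basis of their span in $L^2(\mathbb P_D)$. Let $Y,Y'$ be members of this basis, possibly equal. Then $|Y|,|Y'|\le\kappa_1$. With $b=b_{t_0}$, the variables $Y1\{\kappa_1\le b\}$ and $YY'1\{\kappa_1\le b\}$ are bounded by $b^2$ and have second moments at most $b^2$.

By (2), the truncation changes their means by at most $t_0^{-2}$. It changes none of the $t_0$ observations, except with probability $1/t_0$. Now apply Bernstein's inequality and a union bound. With probability at least $1-2/t_0$, the sample averages of all these $Y$ and $YY'$ differ from their means by at most
$$C\big(b\sqrt{L_0/t_0}+b^2L_0/t_0\big)\le CL_0^{3/2}/\sqrt{t_0}.$$
Hence $|v^T(\hat\Sigma-\Sigma)v|\le CL_0^{3/2}t_0^{-1/2}\,v^T\Sigma v$ for every 2-sparse $v$. Lemma 13 completes the proof. ∎

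**Proof of Theorem 2.** The first assertion follows from the triangle inequality.

For the second, if $\Sigma=0$, then $\varepsilon_t=\hat c=0$ and the conditional coverage is one. Suppose instead that $D$ is good and $\Sigma\ne0$. The $\ell_\infty$-norm of an $N(0,\Sigma)$ vector then has a continuous distribution function. On the event in Proposition 7, $\hat c$ lies between its quantiles at levels $1-\alpha\pm C\delta$, where levels outside $(0,1)$ correspond to $\pm\infty$. These two quantiles depend only on $D$. Applying Proposition 6 at each shows that the conditional coverage is $1-\alpha+O(\delta)$. It remains to average over $D$. ∎

## Appendix B. Proof of Theorem 5

By (1), any $O(u^2)$ of the terms $Q_h$ have a sum of size $O(u\sigma_M)$. We remove that many of the largest terms, and show that the standard deviation of the remaining sum is unlikely to be much larger than $\sigma_M$.

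### B.1 A lower tail bound

**Lemma 8.** *Suppose that $\mathbb EQ_h^2\le1$ for all $h$, and put $N=\sum_h\mathbb EQ_h^2$. Then*
$$\mathbb P\Big(\sum_hQ_h^2\le N/50\Big)\le Ce^{-c\sqrt N}.$$

*Proof.* We may assume that $N$ is large. Note that $N=\sum_{\{i,j\}}w_{ij}^2$ and $w_{ij}^2\le1$.

*Step 1: passing to a bilinear form.* Call $i$ *light* if $\sum_{j\neq i}w_{ij}^2\le2\sqrt N$. Fewer than $\sqrt N$ indices are not light, so the pairs among them contribute at most $N/2$ to $N$.

Choose a uniformly random affine function $i\mapsto l\cdot i+e$ from $\mathbb G$ to $\mathbb F_2$. Let $I$ be the set of light indices with value $0$, and let $I'$ be the set of all indices with value $1$. The values at two distinct indices are independent and uniform. We can therefore fix a function for which
$$N':=\sum_{i\in I,\,j\in I'}w_{ij}^2\ge N/8 .$$
For $z\in\mathbb R^{I'}$, let $\Gamma(z)$ be the matrix with rows indexed by $\{h:l\cdot h=1\}$, columns indexed by $I$, and entries $w_{i,i+h}z_{i+h}$. With $\Gamma=\Gamma(\omega_{I'})$, we have
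$$(Q_h)_{l\cdot h=1}=\Gamma\omega_I+y,\qquad\|\Gamma\|_F^2=N', \tag{3}$$
where $y$ depends only on the signs outside $I$.

*Step 2: the singular values are spread out.* Each row of $\Gamma$ has squared length at most $1$, and each column has squared length at most $2\sqrt N$. For $i\ne i'$,
$$(\Gamma^T\Gamma)_{ii'}=\sum_{h}w_{i,i+h}w_{i',i'+h}\,\omega_{i+h}\omega_{i'+h}.$$
Each monomial here occurs only at $h$ and $h+i+i'$. Treating diagonal and off-diagonal entries separately, we get
$$\mathbb E\|\Gamma^T\Gamma\|_F^2\le2\sqrt N\,N'+2\sum_h\Big(\sum_{i\in I}w_{i,i+h}^2\Big)^2\le4\sqrt N\,N'.$$
Let $k=\lfloor2^{-13}\sqrt N\rfloor$, and let $F(z)$ be the Euclidean norm of the $k$ largest singular values of $\Gamma(z)$. Cauchy–Schwarz gives
$$\mathbb EF(\omega_{I'})^4\le4k\sqrt N\,N'\le2^{-8}N'^2,$$
and so $\mathbb EF(\omega_{I'})\le\sqrt{N'}/4$.

Applying Cauchy–Schwarz within each row shows that
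$$\|\Gamma(z)x\|_2^2\le\sum_h\sum_{i\in I}z_{i+h}^2x_i^2=\|z\|_2^2\|x\|_2^2 .$$
Thus $F$ is a seminorm with Lipschitz constant at most $\sqrt k$. By Lemma 11(i), $F(\omega_{I'})\le\sqrt{N'}/2$ except with probability $e^{-c\sqrt N}$.

*Step 3: conclusion.* Condition on the signs outside $I$, and assume this last bound holds. Let $\Pi$ project onto the orthogonal complement of the top $k$ left singular vectors of $\Gamma$. Then
$$\|\Pi\Gamma\|_F^2\ge3N'/4,\qquad\|\Pi\Gamma\|_2^2\le N'/(4k).$$
By (3) and Lemma 11(iii), except with probability $2e^{-ck}$,
$$\sum_hQ_h^2\ge\|\Pi\Gamma\omega_I+\Pi y\|_2^2\ge3N'/16>N/50.\qquad∎$$

### B.2 Completing the proof

We may assume that $u\ge1$, and it suffices to prove the theorem with $Cu$ in place of $u$. Put $N=u^2$, and let $M_1,M_2$ span $\mathcal M$. From now on, $Q_h\in\mathbb R^2$ collects the terms for these two matrices, and $T_h=\mathbb E[Q_hQ_h^T]$.

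By (1), padding the matrices with zeros does not change the probability in question. We may therefore assume $n-1>2N$. A sufficiently small perturbation of $(M_1,M_2)$ cannot decrease that probability, since the inequality is strict and there are finitely many $\omega$. So we may also assume that every $T_h$ is positive definite.

*Reweighting.* Let $\varphi(s)=s$ for $s\le1$, and $\varphi(s)=1+\log s$ for $s>1$. On positive definite $2\times2$ matrices, consider
$$U\mapsto\sum_{h\neq0}\varphi\big(\operatorname{tr}(UT_h)\big)-N\log\det U .$$
Since $n-1>2N$, this function tends to infinity when $U$ becomes unbounded or approaches a singular matrix. It therefore has a minimizer, at which $\sum_h\varphi'(\operatorname{tr}(UT_h))T_h=NU^{-1}$.

Change the spanning pair so that $Q_h$ becomes $U^{1/2}Q_h$. Then
$$\sum_h\lambda_hT_h=NI_2,\qquad\lambda_h:=\min\{1,1/\operatorname{tr}T_h\}.$$
Taking traces shows that $\mathcal H=\{h:\lambda_h<1\}$ has at most $2N$ elements.

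*The denominator.* For $v\in\mathbb R^2$, let $M(v)=v_1M_1+v_2M_2$ and
$$\psi(v):=\Big(\sum_h\lambda_h\langle v,Q_h\rangle^2\Big)^{1/2}\le\sigma_{M(v)}(\omega).$$
For a fixed unit vector $v$, Lemma 8 applies to the terms $\sqrt{\lambda_h}\langle v,Q_h\rangle$. It gives $\psi(v)>\sqrt{N/50}$, except with probability $Ce^{-c_1u}$.

Put $\Lambda=e^{c_1u/2}$. Since $\mathbb E\sum_h\lambda_h\|Q_h\|_2^2=2N$, the function $\psi$ is $\Lambda\sqrt N$-Lipschitz except with probability $2/\Lambda^2$. The unit circle has a $1/(20\Lambda)$-net with at most $C\Lambda$ points. A union bound now shows that, except with probability $Ce^{-cu}$,
$$\sigma_{M(v)}(\omega)\ge\sqrt N/11\qquad\text{for all unit vectors }v .$$

*The numerator.* Distinct $Q_h$ are uncorrelated, so each coordinate of $\sum_{h\notin\mathcal H}Q_h$ has variance at most $N$. By Lemma 11(ii), this vector has length at most $2u\sqrt N$, except with probability $Ce^{-cu}$.

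On both events, (1) and Cauchy–Schwarz give, for all unit vectors $v$,
$$|f_{M(v)}(\omega)|\le\sqrt{|\mathcal H|}\,\sigma_{M(v)}(\omega)+2u\sqrt N\le24u\,\sigma_{M(v)}(\omega).\qquad∎$$

## Appendix C. Proofs of Theorem 1 and Corollary 3

### C.1 Typical signs

Write $V_j=i_j+U_j$. For each of the $K$ characters $\chi$ of $U_j$, put
$$u_j(\chi):=K^{-1/2}\sum_{x\in U_j}\omega_{i_j+x}\,\chi(x).$$
The vectors $u_j\in\mathbb R^K$ are orthogonal transforms of independent sign vectors. In particular, $\|u_j\|_2^2=K$. Also,
$$\langle s_k,a_j\rangle=\pm u_j(\chi_{l_k}|_{U_j}).$$

The restrictions of a uniform character to subspaces whose sum is direct are independent and uniform. Hence, given $D$, a collection of diagonal entries of $X_k$ is independent whenever the vectors $(1,y_j)$ involved are linearly independent over $\mathbb F_K$. This holds for every pair. For the same reason, every off-diagonal entry has conditional second moment one.

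Let $\sigma_j^2=K^{-1}\sum_\chi u_j(\chi)^4-1$ be the conditional variance of $(X_1)_{jj}$. Put $m_j=\max_\chi u_j(\chi)^2$, and put $Y_j=(X_1)_{jj}/\sigma_j$ when $\sigma_j>0$.

**Lemma 9.** *With probability tending to one, the following statements hold.*

*(a) For all $j$, $m_j\le5L$ and $\sigma_j^2\le81/\eta$.*

*(b) At least $\sqrt d$ indices satisfy $\sigma_j^2\ge1/(9\eta)$.*

*(c) Whenever $\sigma_j^2\ge80$, we have $|Y_j|\le L/\sqrt2$ and $\mathbb E_DY_j^3\ge cL$.*

*Proof.* If $k$ entries of $u_j$ exceed $\tau$ in absolute value, then some signed sum of $k$ entries exceeds $k\tau$. There are at most $(2eK/k)^k$ such sums. Each is a Rademacher sum of variance $k$, and so exceeds $k\tau$ with probability at most $e^{-k\tau^2/2}$.

Therefore, except with probability $K/d$, the $k$th largest value of $u_j^2$ is at most
$$2\log(2eK/k)+4L/k\qquad\text{for all }j\text{ and }k .$$
It follows that $m_j\le5L$, and that
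$$\sum_\chi u_j(\chi)^4\le8\sum_{k\le K}\log^2(2eK/k)+2\sum_{k\le K}\min\{m_j,4L/k\}^2\le70K+16Lm_j .$$
Hence $\sigma_j^2\le70+16m_j/(\eta L)$, which proves (a).

If $\sigma_j^2\ge80$, the same inequality gives $m_j\ge cL$. Then
$$\mathbb E_D(X_1)_{jj}^3\ge(m_j-1)^3/K-1\ge cL .$$
Together with (a), this proves (c).

For (b), apply Lemma 14 to the $K$ signs on $V_j$. It gives $\mathbb P(m_j\ge L/2)\ge d^{-1/4-o(1)}$. These events are independent across $j$, so at least $\sqrt d$ of them occur with probability tending to one. Each implies $\sigma_j^2\ge L^2/(4K)-1\ge1/(9\eta)$. ∎

### C.2 Proof of Theorem 1

Fix signs satisfying Lemma 9, and fix $\lambda$ with $0<\lambda<-\log(1-\alpha)$. The absolute constants below do not depend on $\lambda$.

**Step 1: a reference level.** Define $x>0$ by
$$\sum_{j=1}^dp_j=\lambda,\qquad p_j:=2\bar\Phi(z_j),\qquad z_j:=x/\sigma_j\in(0,\infty].$$
Part (b) gives $2\sqrt d\,\bar\Phi(3\sqrt\eta\,x)\le\lambda$, and hence $x^2\ge L/(10\eta)=1000L$. By part (a),
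$$z_j^2\ge L/810\ \text{ for all }j,\qquad\max_jp_j\le d^{-c}.$$
Let $J=\{j:z_j^2\le12L\}$. Then $\sum_{j\in J}p_j=\lambda-o(1)$. Every $j\in J$ has $\sigma_j^2\ge1000/12$, so part (c) applies to it.

**Step 2: the bootstrap quantile is below $x$.** For each entry $e$ of $W^\star_{t_0}$, let $\hat p_e$ be the probability, given $S$, that its absolute value exceeds $x$. That entry is normal, and its variance is at most the sample second moment of the corresponding entry of $X_k$.

First consider all entries other than $(j,j)$ with $j\in J$. Their summands are bounded by $5L$ and have second moments at most $v=x^2/(12L)$, where $v\ge1$. By Chernoff's bound, each sample second moment exceeds $2v$ with probability at most $\exp(-t_0/(75L^2))\le d^{-3}$. So, with probability tending to one, their values $\hat p_e$ sum to at most $2d^2e^{-3L}=o(1)$.

For the remaining entries, Lemma 15 gives
$$\mathbb E_D\sum_{j\in J}(\hat p_{jj}-p_j)_+\le C\lambda L^2/\sqrt{t_0}=o(1).$$
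Šidák's inequality (Lemma 12) now yields
$$\mathbb P\big(\|W^\star_{t_0}\|_\infty\le x\,\big|\,S\big)\ge\prod_e(1-\hat p_e)\ge\prod_{j\in J}(1-p_j)-o_P(1)=e^{-\lambda}-o_P(1).$$
Since $e^{-\lambda}>1-\alpha$, we have $\mathbb P_D(\hat c\le x)\to1$. Let $N$ count the indices $j\in J$ with $|(W_t)_{jj}|>x$. Then
$$\mathbb P_D\big(\varepsilon_t\le\hat q_{1-\alpha}(t)\big)\le\mathbb P_D(N=0)+o(1). \tag{4}$$

**Step 3: the true tails are larger.** Apply Lemma 14 to $Y_j$ and $-Y_j$, with $b=L$. Since $t/L^4\to\infty$, its remainder is $o(1)$. Uniformly over $j\in J$,
$$\pi_j:=\mathbb P_D\big(|(W_t)_{jj}|>x\big)=(1+o(1))\,p_j\cosh\Big(\frac{z_j^3\,\mathbb E_DY_j^3}{6\sqrt t}\Big).$$
The argument of $\cosh$ lies between $cL^{5/2}/\sqrt t$ and $CL^{5/2}/\sqrt t$. Consequently,
$$\mu:=\mathbb E_DN\ge(\lambda-o(1))\cosh\big(cL^{5/2}/\sqrt t\big). \tag{5}$$
If $\gamma=0$, then $\mu\to\infty$. Pairwise independence and Chebyshev's inequality give $\mathbb P_D(N=0)\le1/\mu$, which proves the theorem in this case.

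**Step 4: the case $\gamma>0$.** Now $\pi_j=O(p_j)$ and $\mu=O(1)$. Fix an integer $R$. Implicit constants in this step may depend on $R$, $\gamma$, and $\lambda$.

Call a tuple $(j_1,\dots,j_R)\in J^R$ *dependent* if the vectors $(1,y_{j_i})$ are linearly dependent over $\mathbb F_K$. In such a tuple, some vector lies in the span of the others, which leaves at most $K^{R-1}$ choices for it. Therefore
$$\sum_{\text{dependent}}\ \prod_ip_{j_i}\le R(K\lambda)^{R-1}\max_jp_j=O(d^{-c}). \tag{6}$$

Next, take any $R$ distinct indices in $J$, and put $V=\sum_iz_{j_i}^2$. If all $R$ entries exceed $x$ in absolute value, then for some choice of signs,
$$\sum_i\pm z_{j_i}(W_t)_{j_ij_i}/\sigma_{j_i}>V .$$
The left side is a normalized sum of $t$ i.i.d. variables bounded by $O(L^{3/2})$. Its variance is $V$, by pairwise independence. Bernstein's inequality bounds the probability of the joint exceedance by
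$$2^R\exp\big(-V/2+O(L^{5/2}/\sqrt t)\big)=O(L^{R/2})\prod_ip_{j_i}.$$

By (6), dependent tuples contribute $o(1)$ both to the $R$th factorial moment of $N$ and to $\mu^R$. Every other tuple contributes $\prod_i\pi_{j_i}$ to both. Thus the factorial moment is $\mu^R+o(1)$, and Bonferroni's inequalities give $\mathbb P_D(N=0)=e^{-\mu}+o(1)$.

Combine this with (4) and (5), average over $D$, and let $\lambda\uparrow-\log(1-\alpha)$. ∎

### C.3 Proof of Corollary 3

Sufficiency follows from Theorem 2. For necessity, pass to a subsequence on which $t/\log^5d\to\gamma<\infty$. If $\gamma>0$, apply Theorem 1 directly.

If $\gamma=0$, put $d_1=\min\{d,\lfloor\exp(t^{2/9})\rfloor\}$. Then $t/\log^4d_1\to\infty$ and $t/\log^5d_1\to0$. Apply Theorem 1 to $A_{d_1}$, padded with zero columns. This also proves the last assertion. ∎

## Appendix D. Proof of Proposition 4

Keep the same $K$, but take $\mathbb G=\mathbb F_K^d\times\mathbb F_2^d$ and $V_j=(\mathbb F_Ke_j)\times\{e_j\}$. The supports are disjoint, so Lemma 9 still holds. All diagonal entries of $X_k$ are now independent given $D$.

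Fix signs satisfying Lemma 9, and let $J$ be the set of indices in part (b). Define $z$ by $|J|\bar\Phi(z)=1$, so that $cL\le z^2\le2L$. Put $\delta_1=L^{5/2}/\sqrt t\le1$, and consider the rectangle
$$\mathcal R:=\{W:\ W_{jj}\le z\sigma_j\text{ for all }j\in J\}.$$

In Lemma 14, the skewness term is at least $c\delta_1$, while the remainder is $O(\delta_1/L)$. Independence gives
$$\mathbb P_D(W_t\in\mathcal R)\le\exp(-e^{c\delta_1})\le e^{-1}-c\delta_1 .$$

The diagonal entries of $W_t^\star$ are independent given $D$ and the multipliers $\xi$. Let $\pi_j=\mathbb P_D((W^\star_t)_{jj}>z\sigma_j\,|\,\xi)$. Lemma 15 gives
$$\mathbb E_D\sum_{j\in J}\pi_j\le1+C\delta_1/L .$$
Next, $\pi_j^2$ is the probability that two independent copies of the data, with the same multipliers, both exceed the threshold. Let $Y_j'$ be an independent copy of $Y_j$. Applying Lemma 15 to $(Y_j+Y_j')/\sqrt2$ at level $\sqrt2z$ gives
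$$\mathbb E_D\pi_j^2\le C\bar\Phi(\sqrt2z)\le CL/|J|^2 .$$

We have $|J|\ge\sqrt t$ and $\prod_j(1-\pi_j)\ge e^{-\sum_j\pi_j}-\sum_j\pi_j^2$. By Jensen's inequality,
$$\mathbb P_D(W_t^\star\in\mathcal R)\ge e^{-1}-C\delta_1/L .$$
Hence the conditional expectation of $\rho$ is at least $c\delta_1$. Averaging over $D$ completes the proof. ∎

## Appendix E. Technical lemmas

**Lemma 10 (He and Cheng, 2026, Corollary 1.3).** *Let $Y_1,\dots,Y_t\in\mathbb R^p$ be i.i.d. and centered, with covariance $R$ having unit diagonal. For every $b>0$,*
$$\rho\Big(\mathcal L\big(t^{-1/2}\textstyle\sum_kY_k\big),N(0,R)\Big)\le C\sqrt{\log(ep)}\left(\dfrac{b\log(ep)}{\sqrt t}+\dfrac{\sqrt t}{b}\,\mathbb E\big[\|Y_1\|_\infty^2\,1\{\|Y_1\|_\infty>b\}\big]\right).$$

The bounded case is also Theorem 1 of Chernozhukov et al. (2026).

**Lemma 11 (Facts about random signs).** *Let $\omega$ be a vector of independent random signs.*

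*(i) If $F$ is convex and $\Lambda$-Lipschitz, then $\mathbb P(F(\omega)>\mathbb EF(\omega)+s)\le e^{-s^2/(8\Lambda^2)}$ for $s>0$.*

*(ii) If $T=\sum_{i<j}w_{ij}\omega_i\omega_j$ and $\mathbb ET^2\le N$, then $\mathbb P(|T|>u\sqrt N)\le2e^{-cu}$ for $u\ge1$.*

*(iii) For a fixed matrix $\Gamma\neq0$ and a fixed vector $y$,*
$$\mathbb P\big(\|\Gamma\omega+y\|_2\le\|\Gamma\|_F/2\big)\le2\exp\big(-c\|\Gamma\|_F^2/\|\Gamma\|_2^2\big).$$

Part (i) is due to Ledoux; see Tropp (2011, Proposition 2.1). Parts (ii) and (iii) follow from Rudelson and Vershynin (2013, Theorem 1.1 and Corollary 2.4).

**Lemma 12 (Facts about Gaussian vectors).** *Every centered Gaussian vector $G$ satisfies $\mathbb P(\|G\|_\infty\le x)\ge\prod_j\mathbb P(|G_j|\le x)$. If $F_R$ is the distribution function of $N(0,R)$, where $R$ is a nonsingular $m\times m$ correlation matrix, then*
$$\partial F_R/\partial R_{jk}=\partial_j\partial_kF_R\quad(j<k),\qquad\sum_j\partial_jF_R\le C\sqrt{\log(em)} .$$

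These three facts are due to Šidák (1967), Plackett (1954), and Nazarov (2003), respectively.

**Lemma 13 (Gaussian comparison).** *Let $\Sigma,\Sigma'$ be $p\times p$ covariance matrices with $|v^T(\Sigma'-\Sigma)v|\le\tau\,v^T\Sigma v$ for all 2-sparse $v$. Then $\rho(N(0,\Sigma),N(0,\Sigma'))\le C\tau\log(ep)$.*

*Proof.* Assume $\tau\le1/10$, and discard the coordinates of zero variance. After appending the negative of each coordinate, it suffices to compare distribution functions in dimension $m\le2p$. Put $\ell=\log(em)$. Rescale so that $\Sigma=R$ has unit diagonal. Let $\nu_j^2=\Sigma'_{jj}$, and let $R'$ be the correlation matrix of $\Sigma'$.

Test the hypothesis at $e_j\pm e_k$ and $e_j/\nu_j\pm e_k/\nu_k$, and use $a^2+b^2\ge2ab$. This shows that $1\pm R'_{jk}$ and $1\pm R_{jk}$ agree up to a factor $(1+\tau)/(1-\tau)$. Hence
$$|R'_{jk}-R_{jk}|\le3\tau(1-|R_{jk}|).$$
This inequality survives mixing both matrices with the identity. By taking a limit, we may assume that they are nonsingular. Every $\tilde R$ on the segment between them satisfies $|R'_{jk}-R_{jk}|\le5\tau(1-\tilde R_{jk}^2)$. We claim that
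$$\sum_{j<k}(1-\tilde R_{jk}^2)\,\partial_j\partial_kF_{\tilde R}(x)\le C\ell. \tag{7}$$

Write $\tilde R_{jk}=\langle v_j,v_k\rangle$ with unit vectors $v_j\in\mathbb R^m$, and let $P=\{y:\langle v_j,y\rangle\le x_j\text{ for all }j\}$. Fix $j<k$. Let $\vartheta$ be the angle between $v_j$ and $v_k$, and let $E$ be their span. Let $a\in E$ satisfy constraints $j$ and $k$ with equality. Let $Z$ consist of those $w\in E^\perp$ for which $a+w$ satisfies all other constraints strictly, and let $g$ be its standard Gaussian measure in $E^\perp$. Then
$$\partial_j\partial_kF_{\tilde R}(x)=\frac{g\,e^{-\|a\|_2^2/2}}{2\pi\sin\vartheta}.$$

Put $\Omega_{jk}=a+Z+\mathrm{cone}(v_j,v_k)$. The projection onto $P$ of any point of $\Omega_{jk}$ has exactly the constraints $j$ and $k$ active. These sets are therefore disjoint, and their Gaussian measures $g_{jk}$ sum to at most one. Integrating over the part of the cone within radius $1/(1+\|a\|_2)$ gives
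$$g_{jk}\ge\frac{c\,\vartheta\,g\,e^{-\|a\|_2^2/2}}{(1+\|a\|_2)^2}.$$
So the $(j,k)$ term of (7) is at most $C\ell g_{jk}$ when $\|a\|_2^2\le4\ell$. Otherwise it is at most $e^{-2\ell}$. Summing proves (7), and Plackett's identity gives $|F_R-F_{R'}|\le C\tau\ell$.

It remains to move the thresholds from $x_j$ to $x_j/\nu_j$. Along this segment, the derivative of $F_{R'}$ at $y$ has magnitude at most $C\tau\sum_j|y_j|\partial_jF_{R'}(y)$. Use Nazarov's inequality for the terms with $|y_j|\le2\sqrt\ell$, and the bound $\partial_jF_{R'}(y)\le e^{-y_j^2/2}$ for the others. The total is at most $C\tau\ell$. ∎

**Lemma 14 (Cramér's expansion).** *Let $Y_1,\dots,Y_t$ be i.i.d., with mean $0$, variance $1$, third moment $\mu_3$, and $|Y_1|\le b$. For $1\le z\le c\sqrt t/b$,*
$$\mathbb P\Big(\frac1{\sqrt t}\sum_kY_k>z\Big)=\bar\Phi(z)\exp\Big\{\frac{\mu_3z^3}{6\sqrt t}+O\Big(\frac{b^2z^4}t+\frac{bz}{\sqrt t}\Big)\Big\},$$
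*with an absolute implied constant.*

*Proof.* The expansion is classical, and we only track its dependence on $b$. Let $\Psi(h)=\log\mathbb Ee^{hY_1}$. We have $|\mu_3|\le b$, and $|\Psi''''|\le Cb^2$ on $[0,1/b]$. For $y=z/\sqrt t$, the equation $\Psi'(h)=y$ therefore has a solution $h=y(1+O(by))$. It satisfies
$$\Psi''(h)=1+O(by),\qquad hy-\Psi(h)=y^2/2-\mu_3y^3/6+O(b^2y^4).$$
After exponential tilting, the probability equals $e^{-t(hy-\Psi(h))}\,\tilde{\mathbb E}[e^{-aT}1\{T>0\}]$. Here $T$ is the standardized tilted sum, and $a=z(1+O(by))$.

By the Berry–Esseen theorem, the expectation is $e^{a^2/2}\bar\Phi(a)+O(b/\sqrt t)$. This equals $e^{z^2/2}\bar\Phi(z)(1+O(by))$, because $e^{z^2/2}\bar\Phi(z)$ is of order $1/z$ and has derivative $O(1/z^2)$. ∎

**Lemma 15.** *Let $Y_1,\dots,Y_m$ be i.i.d., with mean $0$, variance $1$, and $|Y_1|\le L$. Suppose that $L\ge24$ and $m\ge L^4$, and put $\hat\tau^2=m^{-1}\sum_kY_k^2$. For $1\le z\le\sqrt{12L}$,*
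$$\mathbb E\big(\bar\Phi(z/\hat\tau)-\bar\Phi(z)\big)_+\le CL^2m^{-1/2}\,\bar\Phi(z).$$

*Proof.* Let $\Delta=\hat\tau^2-1$. Only the case $\Delta>0$ contributes. In that case $z-z/\hat\tau\le z\Delta/2$, and $-(\log\bar\Phi)'\le2z$ on $[0,z]$. Hence
$$\bar\Phi(z/\hat\tau)/\bar\Phi(z)-1\le e^{12L\Delta}-1\le12L|\Delta|\,e^{12L\Delta}.$$
We have $\mathbb E\Delta^2\le L^2/m$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb Ee^{24L\Delta}\le\exp(576L^4/m)\le C$. Cauchy–Schwarz completes the proof. ∎
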